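# NEGATIVE ASSOCIATION FOR RANDOM TABLEAUX AND HERMITIAN MATRICES WITH GIVEN SPECTRUM, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Let $A$ be uniformly distributed over the complex Hermitian matrices with prescribed eigenvalues. We prove that its diagonal entries are negatively associated (NA), and more generally that the ordered spectra of its disjoint principal submatrices are NA. This follows from a discrete theorem: the coefficients of any nonzero skew Schur polynomial, normalized to sum to one, form an NA distribution. Both results persist under exponential tilting of the diagonal entries, respectively the letter counts.

The main step is an analogue of Efron's monotonicity theorem. When a box is added to a skew diagram, the letter counts of a random semistandard tableau increase stochastically, and so do the shapes in its Littlewood–Richardson decomposition. This is deduced from the irreducibility of certain Yangian modules. As applications, independent complex Wishart matrices with common covariance have NA spectra given their sum, and the Robinson–Schensted shape of a uniform permutation with prescribed descents can be grown one box at a time. Negative association for real symmetric matrices is left open.

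*MSC 2020 subject classifications.* Primary 60E15; secondary 05E10, 60B20, 62H10.

*Key words and phrases.* Negative association, stochastic monotonicity, Schur polynomial, Kostka number, Duistermaat–Heckman measure, Wishart matrix, Yangian.

## 1. Introduction and summary.

Joag-Dev and Proschan (1983) found two general sources of negative association (NA). One is to permute a fixed list of numbers at random. The other is to condition independent log concave variables on their sum, where the monotonicity theorem of Efron (1965) applies. Both have matrix versions. One may conjugate a fixed diagonal matrix by a random unitary matrix instead of a permutation matrix, or condition independent Wishart matrices on their sum. These two operations lead to the same question, which we answer here.

Let $A=U\operatorname{diag}(\lambda)U^*$, with $\lambda\in\mathbb R^n$ fixed and $U$ Haar distributed on the unitary group. Theorem 2.12 shows that *the ordered spectra of disjoint principal submatrices of $A$ are* NA. In particular $A_{11},\dots,A_{nn}$ are NA. Their law is the Duistermaat–Heckman measure on the convex hull of the permutations of $\lambda$.

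The matrix theorem is a limit of a discrete one. Theorem 2.8 shows that *the numbers of occurrences of the letters in a random semistandard tableau of any skew shape are* NA, for any positive weights on the letters. Thus the weight multiplicities of every irreducible polynomial representation of $GL_n$ define an NA distribution. The multinomial, the multivariate hypergeometric, and the Dirichlet compound multinomial with integer parameters come from the simplest shapes. Both theorems rest on Theorem 2.7, which says that these distributions increase stochastically with the shape.

Few methods are available for proving NA; see Pemantle (2000). The principal one is the theory of stable generating polynomials of Borcea, Brändén and Liggett (2009), which builds on Feder and Mihail (1992). It does not apply here, since even the Schur polynomial $x_1^2+x_1x_2+x_2^2$ is not stable. Huh, Matherne, Mészáros and St. Dizier (2022) proved that Schur polynomials become Lorentzian, though in general still not stable, when their coefficients are divided by factorials; for skew shapes see Nguyen-Dang (2026). This gives log concavity of the coefficients in the directions $e_i-e_j$, but the Lorentzian property does not imply NA. The inequalities of Lam and Pylyavskyy (2007), Lam, Postnikov and Pylyavskyy (2007), and Chan, Chen, Pak and Soskin (2026) express positive dependence within a random shape. An elementary fact of that kind enters our proof. To my knowledge, neither the NA theorems nor the monotonicity theorem for general skew shapes has appeared before.

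The new tool is Lemma 2.3, which shows that certain families of linear maps cannot shrink the relative size of a subspace. Several ideas behind it are old. Linear maps have long been used to produce matchings in ordered sets (Stanley, 1980). The conclusion of the lemma is semistability in the sense of King (1994). The largest subspace that violates it most is unique, as in Harder and Narasimhan (1975), and is therefore preserved by any group of symmetries; compare Ramanan (1966). For a skew shape the natural group does not act irreducibly, so this is not enough. We show that the extremal subspace is also preserved by a Yangian, which does act irreducibly. No knowledge of Yangians is assumed. Applications are given in Section 3.

Three standard tools will be used. The first is the identity

$$\operatorname{Cov}(f,g)=E\{\operatorname{Cov}(f,g\mid Z)\}+\operatorname{Cov}\{E(f\mid Z),E(g\mid Z)\}. \tag{1.1}$$

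The second is the FKG inequality (Fortuin, Kasteleyn and Ginibre, 1971): if a probability function $q$ on a finite distributive lattice satisfies $q(s\vee t)q(s\wedge t)\ge q(s)q(t)$, then any two increasing functions have nonnegative covariance. The third is the theorem of Strassen (1965) that stochastically ordered distributions admit an ordered coupling.

Vectors are ordered coordinatewise, and monotonicity is meant in the weak sense. We write $Q\le_{\rm st}Q'$ if $Q'$ gives every increasing Borel set at least as much mass as $Q$ does.

## 2. Theoretical results.

**DEFINITION 2.1.** Random vectors $Y_1,\dots,Y_p$, possibly of different dimensions, are NA if

$$\operatorname{Cov}\{f(Y_i,\ i\in I),\ g(Y_j,\ j\in J)\}\le0$$

for all disjoint $I,J\subset\{1,\dots,p\}$ and all bounded increasing Borel functions $f,g$.

For scalars this is the usual notion. No condition is imposed on the dependence within one $Y_j$.

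**PROPERTY $P_1$** (Joag-Dev and Proschan, 1983). NA is inherited by increasing functions of disjoint groups of the $Y_j$. This is immediate from the definition.

**PROPERTY $P_2$.** NA and the relation $\le_{\rm st}$ are preserved under weak limits.

**PROOF.** The defining inequalities pass to the limit for bounded continuous increasing functions. The indicator of a closed increasing set $C$ is the limit of the functions $\max\{0,1-N\operatorname{dist}(\cdot,C)\}$, which are of this kind. An increasing Borel set is approximated from within by the closed increasing sets $C_0+[0,\infty)^d$, with $C_0$ a compact subset. Integration over level sets then covers all bounded increasing Borel functions. □

We identify a partition with its Young diagram. For partitions $\rho\subset\lambda$, a *tableau* of shape $\theta=\lambda/\rho$ fills the boxes of $\lambda$ outside $\rho$ with letters $1,\dots,m$, weakly increasing along rows and strictly increasing down columns. Tableaux exist exactly when no column of $\theta$ has more than $m$ boxes. We then call $\theta$ *admissible*. If $X_i(T)$ counts the letters $i$ in $T$, the skew Schur polynomial is

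$$s_\theta(x_1,\dots,x_m)=\sum_T x_1^{X_1(T)}\cdots x_m^{X_m(T)}.$$

It is symmetric, it is a nonnegative integer combination of the Schur polynomials $s_\nu=s_{\nu/\emptyset}$, and for two sets of variables

$$s_{\lambda/\rho}(x,y)=\sum_{\rho\subset\mu\subset\lambda}s_{\mu/\rho}(x)\,s_{\lambda/\mu}(y). \tag{2.1}$$

See Macdonald (1995, Chapter I). Split $\{1,\dots,m\}$ into nonempty blocks $B_1,\dots,B_p$. By these facts there is a unique expansion

$$s_\theta(x)=\sum_{\nu_1,\dots,\nu_p}C_\theta(\nu_1,\dots,\nu_p)\prod_{j=1}^p s_{\nu_j}(x_{B_j}), \tag{2.2}$$

and its coefficients are nonnegative integers. Here $\nu_j$ is a partition with at most $|B_j|$ rows, regarded as a vector of length $|B_j|$.

**DEFINITION 2.2.** Let $\theta$ be admissible and $x\in(0,\infty)^m$. The *branching distribution* $Q(\theta;x)$ for the blocks $B_1,\dots,B_p$ gives $(\nu_1,\dots,\nu_p)$ the probability

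$$C_\theta(\nu_1,\dots,\nu_p)\prod_j s_{\nu_j}(x_{B_j})\Big/s_\theta(x).$$

If the blocks are single letters, this is the law of $(X_1(T),\dots,X_m(T))$ when $T$ has probability proportional to $\prod x_i^{X_i(T)}$. If there is one block, the $C_\theta(\nu)$ are the Littlewood–Richardson coefficients.

We shall compare branching distributions by writing probabilities as weighted dimensions. Fix $x\in(0,\infty)^m$. A *graded space* is a finite dimensional complex vector space $M=\bigoplus_{\alpha\in\mathbb Z^m}M_\alpha$, and its *size* is

$$w(M)=\sum_\alpha x^\alpha\dim M_\alpha .$$

A subspace is graded if it is the sum of its intersections with the $M_\alpha$. Let $\mathcal E=\mathbb C^m$, where the basis vector $e_a$ has as its degree the $a$th unit vector $\varepsilon_a$. Degrees add in tensor products.

**LEMMA 2.3.** *Let $M,M^+$ be graded spaces. Let $\Phi_1,\dots,\Phi_m:M\to M^+$ be linear maps, not all zero, with $\Phi_a$ raising degrees by $\varepsilon_a$. Suppose there are families $(R_u)$ and $(R_u^+)$ of invertible degree preserving operators on $\mathcal E\otimes M$ and $\mathcal E\otimes M^+$ with the following properties.*

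(i) *For each $u$ there are operators $L_{ab}$ on $\mathcal E$ such that*

$$(1\otimes\Phi_a)R_u=R_u^+\sum_{b=1}^m L_{ab}\otimes\Phi_b,\qquad a=1,\dots,m.$$

(ii) *The only subspaces $F\subset M$ with $R_u(\mathcal E\otimes F)=\mathcal E\otimes F$ for all $u$ are $0$ and $M$. The same holds for $M^+$ and $(R_u^+)$.*

*Then every graded subspace $F\subset M$ satisfies*

$$\frac{w(\Phi_1F+\cdots+\Phi_mF)}{w(M^+)}\ \ge\ \frac{w(F)}{w(M)}. \tag{2.3}$$

**PROOF.** Write $\Gamma F=\sum_a\Phi_aF$, and $\tilde\Gamma G=\sum_a(1\otimes\Phi_a)G$ for $G\subset\mathcal E\otimes M$. Both operations take graded subspaces to graded subspaces. By (i),

$$\tilde\Gamma\{R_u(\mathcal E\otimes F)\}\subset R_u^+(\mathcal E\otimes\Gamma F). \tag{2.4}$$

For $F=M$ this reads $\mathcal E\otimes\Gamma M\subset R_u^+(\mathcal E\otimes\Gamma M)$, and the two sides have equal dimension. Since $\Gamma M\ne0$, (ii) gives $\Gamma M=M^+$.

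For graded $F\subset M$ and $G\subset\mathcal E\otimes M$ put

$$\delta(F)=\frac{w(F)}{w(M)}-\frac{w(\Gamma F)}{w(M^+)},\qquad
\tilde\delta(G)=\frac{w(G)}{w(M)}-\frac{w(\tilde\Gamma G)}{w(M^+)}.$$

Each function takes finitely many values. We have $w(F+F')+w(F\cap F')=w(F)+w(F')$. Also $\Gamma(F+F')=\Gamma F+\Gamma F'$ and $\Gamma(F\cap F')\subset\Gamma F\cap\Gamma F'$. Hence

$$\delta(F+F')+\delta(F\cap F')\ge\delta(F)+\delta(F').$$

The sum of two maximizers of $\delta$ is therefore a maximizer, and there is a maximizer $F_0$ containing all the others. Likewise $\tilde\delta$ has a maximizer $G_0$ containing all the others.

We claim that $G_0=\mathcal E\otimes F_0$. Let $D$ be an invertible diagonal operator on $\mathcal E$ with distinct eigenvalues. Then $D\otimes1$ preserves degrees and commutes with the maps $1\otimes\Phi_a$. So it preserves $\tilde\delta$, and hence $G_0$. It follows that $G_0=\bigoplus_a e_a\otimes F_a$ for some graded subspaces $F_1,\dots,F_m$ of $M$. On any subspace of this form, $\tilde\delta$ equals $\sum_a x_a\delta(F_a)$. This is maximal exactly when every $F_a$ maximizes $\delta$, which proves the claim.

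The operators $R_u$ and $R_u^+$ preserve the sizes of graded subspaces. So (2.4), with $F=F_0$, gives $\tilde\delta(R_uG_0)\ge\tilde\delta(G_0)$. Thus $R_uG_0$ is a maximizer. It is contained in $G_0$, and equals $G_0$ by dimension. By (ii), $F_0$ is $0$ or $M$. In both cases $\delta(F_0)=0$, because $\Gamma M=M^+$. Hence $\delta\le0$. □

To apply the lemma we recall some standard representation theory (Goodman and Wallach, 2009). Polynomial representations of $GL_n=GL(\mathbb C^n)$ are completely reducible. The irreducible ones $V_\lambda(\mathbb C^n)$ are indexed by partitions with at most $n$ rows and have characters $s_\lambda$. By Pieri's rule, $\mathbb C^n\otimes V_\lambda$ is the direct sum of those irreducibles whose diagrams arise by adding one box to $\lambda$.

Let $e_{ij}$ be the matrix units, and let $E_{ij}$ denote their action, as elements of the Lie algebra, on $V_\lambda$. The operator

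$$\Omega=\sum_{i,j=1}^n e_{ij}\otimes E_{ji} \tag{2.5}$$

commutes with $GL_n$. On each Pieri summand it is multiplication by the *content* of the added box, that is, its column number minus its row number. This follows from the value $\sum_i\lambda_i(\lambda_i+n+1-2i)$ of the Casimir element $\sum E_{ij}E_{ji}$ on $V_\lambda$.

The following notation is in force for the next three lemmas. Let $\rho\subset\lambda\subset\lambda^+$, where $\lambda^+/\lambda$ is a single box $\gamma$ of content $c$, and $\lambda^+/\rho$ is admissible. Let $k$ be the number of rows of $\lambda^+$, and $n=m+k$. Write $\mathbb C^n=\mathcal E\oplus K$, with $K$ spanned by the last $k$ basis vectors. Put $V=V_\lambda(\mathbb C^n)$ and $V^+=V_{\lambda^+}(\mathbb C^n)$.

Let $M\subset V$ and $M^+\subset V^+$ be the spaces of highest weight vectors of weight $\rho$ for $GL(K)$. They are representations of $GL(\mathcal E)$, and we grade them by its weights. By (2.1) their characters are $s_{\lambda/\rho}$ and $s_{\lambda^+/\rho}$.

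Let $\pi:V\otimes\mathbb C^n\to V^+$ be the equivariant surjection given by Pieri's rule, and set

$$\Phi_av=\pi(v\otimes e_a),\qquad a=1,\dots,m.$$

The map $\Phi_a$ commutes with $GL(K)$, so it takes $M$ into $M^+$. It raises degrees by $\varepsilon_a$.

Write $\Omega^q=\sum e_{ij}\otimes\Omega^{(q)}_{ij}$. For $a,b\le m$, the operator $\Omega^{(q)}_{ab}$ commutes with $GL(K)$ and so preserves $M$. For all sufficiently large real $u$, define on $\mathcal E\otimes M$

$$R_u=\sum_{q\ge0}u^{-q-1}\sum_{a,b\le m}e_{ab}\otimes\Omega^{(q)}_{ab}. \tag{2.6}$$

In other words, apply $(u-\Omega)^{-1}$ and then project the first factor onto $\mathcal E$ along $K$. This operator commutes with $GL(\mathcal E)$, so it preserves degrees. It is invertible for large $u$, since $uR_u\to1$. Define $\Omega^+$ and $R_u^+$ in the same way from $V^+$.

**LEMMA 2.4.** *Condition* (i) *holds. Specifically,*

$$(1\otimes\Phi_a)R_u=R_u^+\Big\{1\otimes\Phi_a-\frac1{u-c}\sum_{b=1}^m e_{ab}\otimes\Phi_b\Big\}. \tag{2.7}$$

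**PROOF.** On $\mathbb C^n\otimes V\otimes\mathbb C^n$, let $P$ interchange the outer factors. Put $\Omega_1=\Omega\otimes1$, $\Omega_2=P\Omega_1P$ and $\Pi=1\otimes\pi$. Equivariance of $\pi$ gives $\Omega^+\Pi=\Pi(\Omega_1+P)$. The content rule gives $\Pi\Omega_2=c\Pi$, so

$$\Pi P(u-\Omega_1)=\Pi(u-\Omega_2)P=(u-c)\Pi P.$$

Consequently

$$\Pi\Big(1-\frac P{u-c}\Big)(u-\Omega_1)=\Pi(u-\Omega_1-P)=(u-\Omega^+)\Pi,$$

that is,

$$\Pi(u-\Omega_1)^{-1}=(u-\Omega^+)^{-1}\,\Pi\Big(1-\frac P{u-c}\Big).$$

Apply both sides to $e_b\otimes v\otimes e_a$, with $a,b\le m$ and $v\in M$, and project the first factor onto $\mathcal E$. The left side becomes $(1\otimes\Phi_a)R_u(e_b\otimes v)$. The right side becomes $R_u^+\{e_b\otimes\Phi_av-(u-c)^{-1}e_a\otimes\Phi_bv\}$. □

Identity (2.7) is an intertwining relation of the kind familiar in the theory of Yangians. The next lemma is known. It is the irreducibility of the skew representations arising from Olshanski's centralizer construction; see Nazarov and Tarasov (1998) and Molev (2007, Chapter 8). We include a proof in the present notation.

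**LEMMA 2.5.** *Condition* (ii) *holds.*

**PROOF.** The arguments for $M$ and $M^+$ are identical. If $\mathcal E\otimes F$ is invariant under $R_u$ for all large $u$, then by (2.6) $F$ is invariant under every $\Omega^{(q)}_{ab}$ with $a,b\le m$. It suffices to show that these operators generate $\operatorname{End}M$.

Every endomorphism of $M$ extends to an endomorphism of $V$ commuting with $GL(K)$. By Burnside's theorem the extension is induced by an element of the enveloping algebra $\mathcal U$ of $\mathfrak{gl}_n$. Averaging over the unitary group of $K$, we may take this element in the invariant subalgebra $\mathcal U^{GL(K)}$.

Regard the $\Omega^{(q)}_{ij}$ as elements of $\mathcal U$. The traces $\sum_{i=1}^n\Omega^{(q)}_{ii}$ are central, so they act on $V$ as scalars. It is therefore enough to show that these traces and the $\Omega^{(q)}_{ab}$, $a,b\le m$, generate $\mathcal U^{GL(K)}$.

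By the Poincaré–Birkhoff–Witt theorem and induction on degree, we may pass to leading terms. The assertion then concerns polynomials in an $n\times n$ matrix $Z$ that are invariant under conjugation by $GL(K)$. We must show that they are generated by the $\operatorname{tr}Z^q$ and the $(Z^q)_{ab}$, $a,b\le m$.

Divide $Z$ into blocks $Z_{11},Z_{12},Z_{21},Z_{22}$ according to $\mathcal E\oplus K$. By the first fundamental theorem of invariant theory (see Procesi, 1976), the invariants are generated by the entries of $Z_{11}$, the entries of the $Z_{12}Z_{22}^qZ_{21}$, and the $\operatorname{tr}Z_{22}^q$. If $r(u)$ is the upper left $m\times m$ block of $(u-Z)^{-1}$, then

$$r(u)^{-1}=u-Z_{11}-Z_{12}(u-Z_{22})^{-1}Z_{21},\qquad
\det(u-Z_{22})=\det(u-Z)\det r(u).$$

Expanding in powers of $u^{-1}$ and using Newton's identities expresses each of these generators as a polynomial in the $(Z^q)_{ab}$ and $\operatorname{tr}Z^q$. □

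**LEMMA 2.6.** *The map $\Phi_m$ does not vanish on $M$.*

**PROOF.** Take a tableau of shape $\lambda^+/\rho$ and change its entry in the corner $\gamma$ to $m$. It remains a tableau. Let the partition $\kappa$ consist of $\rho$ and the boxes with entries less than $m$. Then $\lambda^+/\kappa$ contains $\gamma$ and has at most one box in each column.

First, $\kappa$ has no removable box of content $c$. Indeed, write $\gamma=(i,j)$. A box of $\kappa$ with content $c$ has the form $(i-t,j-t)$ with $t\ge1$. If there is one, then $i\ge2$, and the box $(i-1,j)$ above $\gamma$ belongs to $\kappa$. Hence $(i-t,j-t+1)\in\kappa$, so $(i-t,j-t)$ is not removable.

Let $K'$ be spanned by all basis vectors of $\mathbb C^n$ except $e_m$. The map $\Phi_m:V\to V^+$ commutes with $GL(K')$, and $\pi$ induces a $GL(K')$-equivariant surjection

$$\bar\pi:V\otimes K'\to V^+/\Phi_mV.$$

For $j\ne m$ the content rule says that

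$$c\,\pi(v\otimes e_j)=\sum_{i=1}^n\pi(E_{ji}v\otimes e_i).$$

The term $i=m$ lies in $\Phi_mV$. Thus $\bar\pi\,\Omega'=c\,\bar\pi$, where $\Omega'=\sum_{i,j\ne m}E_{ji}\otimes e_{ij}$ is the operator (2.5) for $GL(K')$, with the factors interchanged. Decompose $V$ under $GL(K')$ and apply Pieri's rule. Then $\bar\pi$ kills every summand whose added box has content different from $c$. So the diagram of each constituent of $V^+/\Phi_mV$ has a removable box of content $c$. In particular $V_\kappa(K')$ is not a constituent.

By (2.1) and the choice of $\kappa$, $V^+$ contains $V_\kappa(K')$, and $V_\kappa(K')$ contains $V_\rho(K)$. Therefore $\Phi_mV$ contains $V_\rho(K)$. So $\Phi_m$ is nonzero on the $GL(K)$-isotypic component of type $\rho$ in $V$. That component is generated by $M$ under $GL(K)$, whence $\Phi_mM\ne0$. □

We can now prove the analogue of Efron's theorem.

**THEOREM 2.7.** *Let $\rho^-\subset\rho\subset\lambda\subset\lambda^+$ be partitions with $\lambda^+/\rho^-$ admissible. For every $x\in(0,\infty)^m$ and every choice of blocks,*

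$$Q(\lambda/\rho;x)\le_{\rm st}Q(\lambda^+/\rho^-;x).$$

**PROOF.** First suppose that $\rho^-=\rho$ and that $\lambda^+/\lambda$ is one box. By Lemmas 2.4–2.6, inequality (2.3) holds for the spaces constructed above.

Let $\mathcal L=\prod_j GL(\mathbb C^{B_j})\subset GL(\mathcal E)$. By (2.2), the irreducible representation of $\mathcal L$ of type $(\nu_1,\dots,\nu_p)$ occurs $C_{\lambda/\rho}(\nu_1,\dots,\nu_p)$ times in $M$. Its size is $\prod_j s_{\nu_j}(x_{B_j})$. Given an increasing set $\mathcal A$ of types, let $F\subset M$ and $F^+\subset M^+$ be the sums of the isotypic components with types in $\mathcal A$. These subspaces are graded, and

$$Q(\lambda/\rho;x)(\mathcal A)=\frac{w(F)}{w(M)},\qquad
Q(\lambda^+/\rho;x)(\mathcal A)=\frac{w(F^+)}{w(M^+)}.$$

Now $\sum_a\Phi_aF=\pi(F\otimes\mathcal E)$ is a quotient of the $\mathcal L$-module $F\otimes\mathcal E$. By Pieri's rule, each of its types comes from a type in $\mathcal A$ by adding a box to one $\nu_j$. Hence $\sum_a\Phi_aF\subset F^+$, and (2.3) gives the required inequality.

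Adding boxes one at a time handles any $\lambda^+$, since all intermediate shapes are admissible. Finally, turn a tableau through $180^\circ$ and replace each letter $i$ by $m+1-i$. Since $s_\theta$ is symmetric, this shows that a half turn of $\theta$ changes neither $s_\theta$ nor $Q(\theta;x)$. A half turn converts shrinking the inner partition into enlarging the outer one, which gives the general case. □

**THEOREM 2.8.** *For every admissible shape $\theta$, every $x\in(0,\infty)^m$ and every choice of blocks, random partitions $Y_1,\dots,Y_p$ with joint law $Q(\theta;x)$ are* NA. *In particular, the letter counts of a tableau chosen with probability proportional to $\prod x_i^{X_i(T)}$ are* NA.

**PROOF.** Let $\theta=\lambda/\rho$, and take $f,g,I,J$ as in Definition 2.1. We may assume that $I$ and $J$ are nonempty and complementary. By symmetry of $s_\theta$, we may relabel so that the blocks indexed by $I$ make up $\{1,\dots,l\}$. Write $x'=(x_1,\dots,x_l)$ and $x''=(x_{l+1},\dots,x_m)$.

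By (2.1) and uniqueness in (2.2), $Q(\theta;x)$ can be sampled in two stages. First choose $\mu$ with probability

$$s_{\mu/\rho}(x')\,s_{\lambda/\mu}(x'')/s_\theta(x). \tag{2.8}$$

Then choose $(Y_i,\ i\in I)$ and $(Y_j,\ j\in J)$ independently from $Q(\mu/\rho;x')$ and $Q(\lambda/\mu;x'')$. With $Z=\mu$, the first term on the right of (1.1) vanishes. By Theorem 2.7, $E(f\mid\mu)$ is increasing and $E(g\mid\mu)$ is decreasing on the support of (2.8).

It remains to see that such functions of $\mu$ have nonpositive covariance. A tableau is the same as a sequence of partitions $\rho=\mu^0,\mu^1,\dots,\mu^m=\lambda$ satisfying

$$\mu^t_{i+1}\le\mu^{t-1}_i\le\mu^t_i, \tag{2.9}$$

where $\mu^t/\rho$ holds the letters up to $t$. These sequences are closed under coordinatewise maximum and minimum, so they form a finite distributive lattice. The logarithm of the weight $\prod_t x_t^{|\mu^t|-|\mu^{t-1}|}$ is linear in the coordinates, so the FKG condition holds with equality. Since $\mu^l$ has the law (2.8), the FKG inequality shows that the second term in (1.1) is nonpositive. □

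**REMARK 2.9.** For two single letter counts, the FKG inequality alone suffices: $X_1$ is increasing and $X_m$ is decreasing on the lattice (2.9). The other counts are in general not monotone there, and this is why Theorem 2.7 is needed. By Strassen's theorem, Theorem 2.7 also has the following concrete meaning. When one box is added to the shape, the two random tableaux can be coupled so that one letter count rises by one and all the others are unchanged.

We turn to matrices. For a Hermitian matrix $A$, let $\sigma(A)$ be the vector of its eigenvalues in decreasing order. Let $A[B]$ be its principal submatrix on the index set $B$.

**DEFINITION 2.10.** Let $\lambda_1\ge\dots\ge\lambda_n$ be real and $z\in\mathbb R^n$. The *orbital distribution* $P_{\lambda,0}$ is the law of $U\operatorname{diag}(\lambda)U^*$ with $U$ Haar unitary. The distribution $P_{\lambda,z}$ is its *$z$-tilt*, that is, the law with density proportional to $\exp(\sum z_iA_{ii})$ with respect to $P_{\lambda,0}$.

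The passage from representations to matrices goes back to Heckman (1982). We need the following form of it.

**LEMMA 2.11.** *Let $H$ be a bounded random $m\times m$ Hermitian matrix whose law is invariant under unitary conjugation. Let $\theta_N$ be admissible shapes with $O(N)$ boxes. Suppose the letter counts of a uniform tableau of shape $\theta_N$, divided by $N$, converge in law to $(H_{11},\dots,H_{mm})$. If $z\in\mathbb R^m$ and $Y^N$ has law $Q(\theta_N;e^{z/N})$, then $Y^N/N$ converges in law to*

$$Y=(\sigma(H[B_1]),\dots,\sigma(H[B_p]))$$

*under the $z$-tilt of the law of $H$.*

**PROOF.** For $y,\eta\in\mathbb R^d$ let

$$\psi(y,\eta)=\int\exp\operatorname{tr}\{\operatorname{diag}(y)U\operatorname{diag}(\eta)U^*\}\,dU,$$

the integral being over Haar measure on the unitary group. The formula of Harish-Chandra (1957), together with the expression of $s_\nu$ as a ratio of determinants, gives

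$$\frac{s_\nu(e^y)}{s_\nu(1,\dots,1)}=\psi\big(y,\ \nu+(d-1,\dots,1,0)\big)\prod_{i<j}\frac{y_i-y_j}{e^{y_i}-e^{y_j}},$$

interpreted by continuity when coordinates of $y$ coincide. Put

$$h^N_z(\nu)=\prod_j\frac{s_{\nu_j}(e^{z_{B_j}/N})}{s_{\nu_j}(1,\dots,1)},\qquad
h_z(\eta)=\prod_j\psi(z_{B_j},\eta_j).$$

Then $h^N_z(\nu)-h_z(\nu/N)\to0$, uniformly for bounded $\nu/N$. Invariance of $H$ under block diagonal unitary matrices gives

$$E\Big\{\exp\Big(\sum z_iH_{ii}\Big)\,\Big|\,Y\Big\}=h_z(Y). \tag{2.10}$$

Let $\hat Y^N$ have law $Q(\theta_N;1,\dots,1)$. By (2.2), $Eh_z^N(\hat Y^N)$ is the Laplace transform at $z$ of the rescaled letter counts. By hypothesis and (2.10) it tends to $Eh_z(Y)$. So every weak limit point $Y^*$ of the bounded sequence $\hat Y^N/N$ satisfies $Eh_z(Y^*)=Eh_z(Y)$ for all $z$.

These expectations determine the law of $Y^*$. To see this, form the block diagonal matrix with blocks $U_j\operatorname{diag}(Y_j^*)U_j^*$, using independent Haar matrices $U_j$. Its Laplace transform at any block diagonal Hermitian argument is $Eh_z(Y^*)$, where $z_{B_j}$ lists the eigenvalues of the $j$th block of the argument. So its law is determined, and with it the law of its block spectra. This proves the lemma for $z=0$.

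For general $z$, the law of $Y^N$ has density proportional to $h_z^N$ with respect to that of $\hat Y^N$. By (2.10), the tilted law of $Y$ has density proportional to $h_z$ with respect to the untilted law. Since $h_z$ is positive and continuous, the uniform convergence above completes the proof. □

**THEOREM 2.12.** *Let the complex Hermitian matrix $A$ have law $P_{\lambda,z}$. Let $B_1,\dots,B_p$ partition $\{1,\dots,n\}$, and put $Y_j=\sigma(A[B_j])$.*

(a) *The vectors $Y_1,\dots,Y_p$ are* NA. *In particular, $A_{11},\dots,A_{nn}$ are* NA.

(b) *For fixed $z$, the law of $(Y_1,\dots,Y_p)$ is stochastically increasing in $\lambda$.*

(c) *Suppose $p\ge2$ and the $\lambda_i$ are distinct. For $\mu$ in a set of probability one, the conditional law of $(Y_2,\dots,Y_p)$ given $Y_1=\mu$ is* NA *and is stochastically decreasing in $\mu$.*

**PROOF.** Adding a multiple of the identity, we may assume that all eigenvalues considered are positive. The law $P_{\lambda,z}$ is weakly continuous in $\lambda$. So by Property $P_2$, after perturbing by $\epsilon(n,\dots,1)$, we may assume that the $\lambda_i$ are distinct.

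We use the following fact (Baryshnikov, 2001). Under $P_{\lambda,0}$, the spectra of the leading principal submatrices of orders $1,\dots,n-1$ are jointly uniform on the polytope of triangular arrays in which each row interlaces the next and row $n$ is $\lambda$.

Fix $0\le k<n$ and put $m=n-k$. Let $\mu$ be row $k$ of this array, empty if $k=0$, and let $H=A[\{k+1,\dots,n\}]$. Under $P_{\lambda,0}$, for almost every $\mu$, the conditional law of $H$ is unitarily invariant. Moreover, rows $k+1,\dots,n-1$ are conditionally uniform on the polytope $\mathcal G(\lambda,\mu)$ cut out by the interlacing inequalities. This polytope has positive volume, or is a single point if $m=1$. The diagonal entries of $H$ are the successive differences of the sums of rows $k,\dots,n$.

Put $\theta_N=\lfloor N\lambda\rfloor/\lfloor N\mu\rfloor$. By (2.9), tableaux of shape $\theta_N$ in $m$ letters are the integer points of $\mathcal G(\lfloor N\lambda\rfloor,\lfloor N\mu\rfloor)$. There are such points, because rounding down preserves interlacing. Letter counts are again successive differences of row sums. By convergence of Riemann sums, the uniform law on these points, scaled by $1/N$, tends to the uniform law on $\mathcal G(\lambda,\mu)$. So Lemma 2.11 applies to the conditional law of $H$.

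Next consider the tilt. Conjugating by unitary matrices acting on the first $k$ coordinates shows that, under $P_{\lambda,0}$,

$$E\Big\{\exp\Big(\sum_{i\le k}z_iA_{ii}\Big)\,\Big|\,\mu,H\Big\}=\psi((z_1,\dots,z_k),\mu),$$

which does not depend on $H$. Hence the conditional law of $H$ given $\mu$ under $P_{\lambda,z}$ is the $z''$-tilt of that under $P_{\lambda,0}$, where $z''=(z_{k+1},\dots,z_n)$. By Lemma 2.11, the conditional law of the block spectra of $H$ under $P_{\lambda,z}$ is the limit, after scaling by $1/N$, of

$$Q\big(\lfloor N\lambda\rfloor/\lfloor N\mu\rfloor;\ e^{z''/N}\big).$$

These distributions are NA by Theorem 2.8. They increase with $\lambda$ and decrease with $\mu$ by Theorem 2.7. Property $P_2$ carries all three statements to the limit. Taking $k=0$ gives (a) and (b). Relabeling so that $B_1=\{1,\dots,k\}$ gives (c). □

**REMARK 2.13.** *Part* (c) *is false for real symmetric matrices.* Conjugate $\operatorname{diag}(1,0,-1)$ by a Haar orthogonal matrix with first row $(u_1,u_2,u_3)$. Then $\mu=A_{11}=u_1^2-u_3^2$, and the complementary block has characteristic polynomial $t^2+\mu t-u_2^2$. Given $\mu\ne0$, the variable $s=1-u_2^2$ has density proportional to

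$$\{(1-s)(s^2-\mu^2)\}^{-1/2},\qquad |\mu|<s<1.$$

As $\mu\uparrow0$ this law concentrates at $s=0$, so the larger root tends to $1$ in probability. For fixed $\mu<0$ that root is almost surely less than $1$. It therefore cannot be stochastically decreasing in $\mu$. Whether part (a) holds over the reals is not decided here.

## 3. Applications.

**3.1. *Classical distributions and weight multiplicities.*** The simplest cases of Theorems 2.8 and 2.12 recover several examples of Joag-Dev and Proschan (1983). Pooling of coordinates is justified by Property $P_1$.

(a) If $\theta$ consists of $d$ boxes in distinct rows and columns, then $s_\theta=(x_1+\cdots+x_m)^d$. This is the multinomial.

(b) A single column gives independent Bernoulli variables conditioned on their sum. With equal weights, pooling gives the multivariate hypergeometric.

(c) A single row with equal weights gives, after pooling, the Dirichlet compound multinomial with integer parameters.

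(d) The spectrum $\lambda=(1,0,\dots,0)$ with $z=0$ gives, after pooling, the Dirichlet with integer parameters.

For a general partition $\lambda$ and equal weights, the probability of the count vector $\alpha$ is proportional to the Kostka number $K_{\lambda\alpha}$, the multiplicity of the weight $\alpha$ in $V_\lambda(\mathbb C^m)$. Theorem 2.8 thus says that

$$\Big(\sum_\alpha K_{\lambda\alpha}\Big)\Big(\sum_{\alpha\in\mathcal A\cap\mathcal B}K_{\lambda\alpha}\Big)\le\Big(\sum_{\alpha\in\mathcal A}K_{\lambda\alpha}\Big)\Big(\sum_{\alpha\in\mathcal B}K_{\lambda\alpha}\Big)$$

whenever $\mathcal A,\mathcal B\subset\mathbb Z^m$ are increasing sets determined by disjoint sets of coordinates.

**3.2. *Wishart matrices conditioned on their sum.*** Let $g_1,\dots,g_n$ be independent, centered, circularly symmetric complex normal vectors in $\mathbb C^r$. Assume either that they have a common covariance matrix, or that $g_i$ has covariance $a_iI$ with arbitrary $a_i>0$. For a partition $B_1,\dots,B_p$ of $\{1,\dots,n\}$, put

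$$W_j=\sum_{i\in B_j}g_ig_i^*,\qquad S=W_1+\cdots+W_p.$$

*Given $S$, the spectra $\sigma(W_1),\dots,\sigma(W_p)$ are almost surely* NA. *Their joint conditional law has a version that depends only on $\sigma(S)$ and is stochastically increasing in it.*

**PROOF.** Let $G$ have columns $g_i$, and put $A=G^*G$. Then $S=GG^*$. The spectra of $A$ and $S$ differ only by trailing zeros, and so do those of $A[B_j]$ and $W_j$.

With a common covariance, replacing $G$ by $GU$ for a unitary $U$ preserves both its law and $S$. So given $S$, the matrix $A$ has law $P_{\lambda,0}$, where $\lambda=\sigma(A)$ is determined by $\sigma(S)$. With covariances $a_iI$, the density of $G$ relative to the standard case is proportional to $\exp\{\sum(1-a_i^{-1})A_{ii}\}$. The conditional law is then $P_{\lambda,z}$ with $z_i=1-a_i^{-1}$. Apply Theorem 2.12(a) and (b). □

For $r=1$ this concerns sums of exponential variables, and is contained in the theorems of Efron (1965) and Joag-Dev and Proschan (1983). Those theorems allow all log concave densities. We do not obtain a matrix version in that generality.

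**3.3. *Comparison with independent blocks.*** In Theorem 2.12, let $f_1,\dots,f_p$ be continuous increasing functions, such as the largest eigenvalue, the smallest eigenvalue or the trace. The variables $f_j(Y_j)$ are NA. Repeated use of Definition 2.1 gives

$$P\{f_j(Y_j)\le t_j,\ j=1,\dots,p\}\le\prod_{j=1}^pP\{f_j(Y_j)\le t_j\},$$

and likewise for upper tails. The comparison theorem of Shao (2000) for sums of NA variables gives

$$E\,\phi\Big(\sum_j f_j(Y_j)\Big)\le E\,\phi\Big(\sum_j f_j(\tilde Y_j)\Big)$$

for every convex $\phi$ on $\mathbb R$, where the $\tilde Y_j$ are independent with the same marginal laws as the $Y_j$.

When $\lambda$ is a probability vector and $z=0$, the $A_{ii}$ are the outcome probabilities for a quantum state with spectrum $\lambda$ measured in a Haar random basis. These probabilities are therefore NA for every mixed state. The pure state is the Dirichlet case 3.1(d).

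**3.4. *Permutations with prescribed descents.*** Let $f^\theta$ denote the number of standard tableaux of shape $\theta$. Take a single block with $x=(1,\dots,1)$, and let $m\to\infty$. Since $s_\theta(1,\dots,1)\sim f^\theta m^{|\theta|}/|\theta|!$, the branching distribution converges to

$$Q_\infty(\theta)(\nu)=C_\theta(\nu)f^\nu/f^\theta. \tag{3.1}$$

By Theorem 2.7, *$Q_\infty(\lambda/\rho)$ is stochastically increasing in $\lambda$ and decreasing in $\rho$.*

Now fix an infinite sequence of ascents and descents. Let $\tau_d$ be uniform among the permutations of $1,\dots,d$ that follow its first $d-1$ terms. Let $\nu^{(d)}$ be the Robinson–Schensted shape of $\tau_d$.

*The shapes $\nu^{(1)},\nu^{(2)},\dots$ can be coupled so that each arises from the preceding one by adding a box.*

**PROOF.** Let $\theta_d$ be the ribbon of $d$ boxes that steps right at each ascent and up at each descent. By Gessel (1984), $C_{\theta_d}(\nu)$ counts the standard tableaux of shape $\nu$ with the given descent set. A permutation has the same descent set as its recording tableau, so $\nu^{(d)}$ has law $Q_\infty(\theta_d)$. After a translation, $\theta_{d+1}$ arises from $\theta_d$ by enlarging the outer partition or shrinking the inner one. Thus $Q_\infty(\theta_d)\le_{\rm st}Q_\infty(\theta_{d+1})$. Apply Strassen's theorem at each step and join the couplings into a Markov chain. □

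For example, the lengths of the longest increasing and longest decreasing subsequences of a uniform alternating permutation are jointly stochastically increasing in its length. Deleting the last entry does not give this coupling, because the resulting alternating permutation is in general not uniform.

## REFERENCES

BARYSHNIKOV, YU. (2001). GUEs and queues. *Probab. Theory Related Fields* **119** 256–274.

BORCEA, J., BRÄNDÉN, P. and LIGGETT, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* **22** 521–567.

CHAN, S. H., CHEN, H., PAK, I. and SOSKIN, D. (2026). Correlation inequalities for Schur positivity. arXiv:2606.06688.

EFRON, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36** 272–279.

FEDER, T. and MIHAIL, M. (1992). Balanced matroids. *Proc. 24th ACM Symp. Theory of Computing* 26–38.

FORTUIN, C. M., KASTELEYN, P. W. and GINIBRE, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* **22** 89–103.

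GESSEL, I. M. (1984). Multipartite $P$-partitions and inner products of skew Schur functions. *Contemp. Math.* **34** 289–317.

GOODMAN, R. and WALLACH, N. R. (2009). *Symmetry, Representations, and Invariants.* Springer.

HARDER, G. and NARASIMHAN, M. S. (1975). On the cohomology groups of moduli spaces of vector bundles on curves. *Math. Ann.* **212** 215–248.

HARISH-CHANDRA (1957). Differential operators on a semisimple Lie algebra. *Amer. J. Math.* **79** 87–120.

HECKMAN, G. J. (1982). Projections of orbits and asymptotic behavior of multiplicities for compact connected Lie groups. *Invent. Math.* **67** 333–356.

HUH, J., MATHERNE, J. P., MÉSZÁROS, K. and ST. DIZIER, A. (2022). Logarithmic concavity of Schur and related polynomials. *Trans. Amer. Math. Soc.* **375** 4411–4427.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

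KING, A. D. (1994). Moduli of representations of finite-dimensional algebras. *Quart. J. Math.* **45** 515–530.

LAM, T., POSTNIKOV, A. and PYLYAVSKYY, P. (2007). Schur positivity and Schur log-concavity. *Amer. J. Math.* **129** 1611–1622.

LAM, T. and PYLYAVSKYY, P. (2007). Cell transfer and monomial positivity. *J. Algebraic Combin.* **26** 209–224.

MACDONALD, I. G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford Univ. Press.

MOLEV, A. (2007). *Yangians and Classical Lie Algebras.* Amer. Math. Soc.

NAZAROV, M. and TARASOV, V. (1998). Representations of Yangians with Gelfand–Zetlin bases. *J. Reine Angew. Math.* **496** 181–212.

NGUYEN-DANG, K.-H. (2026). Richardson volume models for skew Schur and skew Schur $P/Q$-functions. With an appendix by Z. Wang. arXiv:2608.10516.

PEMANTLE, R. (2000). Towards a theory of negative dependence. *J. Math. Phys.* **41** 1371–1390.

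PROCESI, C. (1976). The invariant theory of $n\times n$ matrices. *Adv. Math.* **19** 306–381.

RAMANAN, S. (1966). Holomorphic vector bundles on homogeneous spaces. *Topology* **5** 159–177.

SHAO, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* **13** 343–356.

STANLEY, R. P. (1980). Weyl groups, the hard Lefschetz theorem, and the Sperner property. *SIAM J. Algebraic Discrete Methods* **1** 168–184.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.
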